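# THE FORMAL DYNAMIC PROGRAMMING PROOF OF THE PONTRYAGIN MAXIMUM PRINCIPLE CAN FAIL ALONG EVERY OPTIMAL TRAJECTORY

Claude

*Autonomous unpublished manuscript*

**ABSTRACT.** The formal proof of the maximum principle uses the second derivative $V_{xx}$ of the value function along an optimal trajectory. We construct a problem with $C^\infty$ data, one state and one control, for which $V$ is $C^{1,1}$ but $V_{xx}$ fails to exist at almost every time on every optimal trajectory. In a second problem, with data analytic in time and state and a Hamiltonian of class $C^{1,\alpha}$ for all $\alpha<1$, the derivative $V_{xx}$ exists at no more than one nonterminal point of each optimal trajectory. With the other hypotheses unchanged, this is impossible for $\alpha=1$.

The shortest route to the Pontryagin Maximum Principle is to differentiate Bellman's equation along an optimal trajectory. This calculation needs second derivatives of the value function $V$. Barron and Jensen [3] avoided them by replacing $V$ with the payoff $w$ of a fixed optimal control, which touches $V$ along the trajectory. They pointed out that the key fact is the differentiability of $w$ at almost every point of a trajectory, although a trajectory is a null set. For the first order relations between $V$ and the costate, see also Clarke and Vinter [7] and Zhou [11].

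We ask how far this can be improved. For smooth data and a compact control set, $V$ is semiconvex, so it has second derivatives almost everywhere by Alexandrov's theorem. One might expect the same to hold along the optimal trajectory from almost every initial state. The second derivatives in the formal proof would then be available for typical initial states, and $w$ would be needed only for the others.

The known results support this expectation when the Hamiltonian is regular. Following work of Caroff and Frankowska [6], Cannarsa, Frankowska and Scarinci [5] proved that twice differentiability propagates forward along optimal trajectories of the Mayer problem. They assume a Hamiltonian of class $C^{2,1}$ for $p\ne0$, a nonvanishing costate, and a semiconcave terminal cost. Cannarsa, Cheng, Hong and Wei [4] recently proved such propagation for $C^2$ Tonelli Hamiltonians. Without regularity of the Hamiltonian, it is easy to make some trajectories lose the second derivative after a positive time. We know of no earlier example in which almost all of them lose it at once.

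Here we show that the expectation can fail on *every* optimal trajectory, even when $V$ is a classical solution of Bellman's equation with a Lipschitz gradient. In §2 the data are $C^\infty$ in all variables, the control set is $[0,1]$, and $V_{xx}$ exists only for a null set of times on each optimal trajectory (Theorem 5). In §3 the data are analytic in $(t,x)$, the running payoff is continuous and strictly concave in a four-dimensional control, and the Hamiltonian is $C^{1,\alpha}$ for all $\alpha<1$. There each optimal trajectory has at most one nonterminal point where $V_{xx}$ exists (Theorem 8). One such point must be allowed, since almost every initial point is one. The range of $\alpha$ is also best possible (Proposition 2).

**1. Preliminaries.** We use the setting of [3] with terminal time $1$. The state satisfies

$$dx/dt=f(t,x(t),u(t))\quad (s<t\le 1),\qquad x(s)=y\in R^n. \tag{1.1}$$

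The control is measurable, takes values in a compact set $U$, and is chosen to maximize

$$P(u)=g(x(1))+\int_s^1h(t,x(t),u(t))\,dt. \tag{1.2}$$

All our problems satisfy the hypothesis of [3]:

(A) $f,h,g$ are bounded and continuous, and $f_x,h_x,g'$ exist and are continuous.

Let $V(s,y)$, $0\le s\le1$, be the supremum of (1.2), and let

$$H(t,x,p)=\max_{u\in U}\{p\cdot f(t,x,u)+h(t,x,u)\}.$$

The formal proof sets $p(t)=V_x(t,x^*(t))$ for an optimal pair $(x^*,u^*)$ and differentiates $V_t+H(t,x,V_x)=0$ to obtain

$$dp/dt=V_{xt}+V_{xx}f=-pf_x-h_x. \tag{1.3}$$

In [3], $w(t,x)$ denotes the payoff of $u^*$ from the initial point $(t,x)$. Thus $V\ge w$, with equality along $x^*$. It is shown there that $p(t)=w_x(t,x^*(t))$ solves $dp/dt=-pf_x-h_x$, and that $u^*(t)$ attains the maximum in $H(t,x^*(t),p(t))$ for a.e. $t$.

DEFINITION. A point $(t,x)$ is an *Alexandrov point* if $V(t,\cdot)$ has a second order Taylor expansion at $x$.

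If $V\in C^{1,1}$, this is equivalent to the existence of $V_{xx}(t,x)$, the derivative of $V_x(t,\cdot)$ at $x$. Indeed, $V(t,\cdot)$ becomes convex when a quadratic is added, and the equivalence holds for convex functions [10].

We write $z=(t,x)$, and "smooth" means $C^\infty$. Recall that every open subset of $R^2$ is the set where some smooth nonnegative function is positive. We also use the following consequence of dominated convergence.

(1.4) If $\sum\|W_j\|_{C^{1,1}}<\infty$ and every $\partial_x^2W_j$ exists at $z$, then $\partial_x^2\sum W_j$ exists at $z$.

In both examples we construct $V$ first and identify it by the classical verification argument.

LEMMA 1. *Let $V\in C^1$ satisfy $V(1,\cdot)=g$, and suppose that*

$$S(z,u):=-V_t(z)-f(z,u)\cdot V_x(z)-h(z,u)\ge0 .$$

*Suppose that from each initial point there is a control with $S=0$ a.e. along its trajectory. Then $V$ is the value function, and these controls are exactly the optimal ones.*

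PROOF. By the chain rule, $P(u)=V(s,y)-\int_s^1S\,dt$. $\square$

The next result marks the limit of what an example can achieve. Its proof combines standard ideas: the forward propagation of quadratic bounds, as in [5], and a Lipschitz estimate of the kind used by Mather [9].

PROPOSITION 2. *Let (A) hold, and let $f_x,h_x,g'$ be bounded and Lipschitz in $x$, uniformly in $(t,u)$. Assume that every initial point has an optimal control. If $H_x,H_p$ exist and are locally Lipschitz in $(x,p)$, uniformly in $t$, then for each $s$ and a.e. $y$ the optimal trajectory is unique, and $(t,x^*(t))$ is an Alexandrov point for a.e. $t$.*

PROOF. The payoffs of fixed controls are uniformly bounded in $C^{1,1}$ as functions of the initial state. Hence $V(t,\cdot)$ is semiconvex, and the set $N_t$ of its non-Alexandrov points is null. Let $Y_j$ be the closed set of $y$, $|y|\le j$, for which there is a $p$ with

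$$V(s,y')\le V(s,y)+p\cdot(y'-y)+j|y'-y|^2\quad\text{for all }y'.$$

These sets cover the complement of $N_s$. Fix $j$, and let constants depend on it.

Take $y\in Y_j$, an optimal control $u^*$, and its function $w$. Then $0\le(V-w)(s,y')\le C|y'-y|^2$. By dynamic programming, $V-w$ is nonincreasing along every trajectory of $u^*$. The flow of $u^*$ is bi-Lipschitz, so $0\le (V-w)(t,x)\le C|x-x^*(t)|^2$. Therefore

$$|V(t,x)-V(t,x^*(t))-p(t)\cdot(x-x^*(t))|\le C|x-x^*(t)|^2\quad\text{for all }x.$$

Comparing these expansions for $y_1,y_2\in Y_j$ gives $|p_1(t)-p_2(t)|\le C|x_1^*(t)-x_2^*(t)|$.

For a.e. $t$, the nonnegative function $H(t,x,p)-p\cdot f(t,x,u^*(t))-h(t,x,u^*(t))$ vanishes at $(x^*(t),p(t))$. Hence $(x^*,p)$ solves $\dot x=H_p$, $\dot p=-H_x$. Gronwall's inequality shows that $x^*$ is unique, that it depends continuously on $y\in Y_j$, and that

$$|y_1-y_2|\le C|x_1^*(t)-x_2^*(t)|.$$

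So $\{y\in Y_j:x^*(t)\in N_t\}$ is null for each $t$. The Alexandrov points form a Borel set, and Fubini's theorem completes the proof. $\square$

**2. An example with smooth data.** The mechanism can be seen in the problem $\dot x=u\in[0,1]$, $h=-x^2$, $g=0$. Near $x=0$, the value is $-|x|^3/3$ on the left and $-(1-t)x^2$ on the right. Trajectories arrive from the left and then stay on a line where $V_{xx}$ jumps. We first localize this picture and then repeat it at all scales.

Put $\ell=\{0<t<7,\ x=0\}$ and $Z=Z_1\cup Z_2$, where

$$Z_1=\{0<t<2,\ 0<x<3-t/2\},\qquad Z_2=\{3<t<7,\ -3-t/10<x<0\}.$$

LEMMA 3. *There are continuous functions $W,G_+,G_-$ supported in $[0,7]\times[-\frac14,\frac14]$ such that*

(i) *$W\in C^{1,1}$, $W$ is smooth off $\bar\ell$, and $W_{xx}$ exists at no point of $\ell$;*

(ii) *$G_\pm\ge0$, $G_+=0$ outside $Z$, and $G_-=0$ on $\bar Z$;*

(iii) *$G_++W_t$ and $G_-+W_t+W_x$ are smooth on $R^2$.*

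PROOF. Let $\zeta\ge0$ be smooth, supported in $(-\frac14,\frac14)$, and equal to $1$ near $0$. Let $c(t)$ be smooth, positive exactly on $(0,7)$, nondecreasing on $[0,1]$, constant on $[1,4]$, and nonincreasing on $[4,7]$. We take $c=e^{-1/t}$ and $c=e^{-1/(7-t)}$ near the two ends of $(0,7)$.

Choose $\lambda(t)=\lambda_0t^2(7-t)^2$ with $\lambda_0>0$ so small that $\lambda\le1$ and $\lambda|c'|\le c$ on $(0,7)$. Let $\theta(t)\in[0,1]$ be smooth, equal to $1$ for $t\le2$ and to $0$ for $t\ge3$. With $x_\pm=\max(\pm x,0)$, define for $0<t<7$

$$W=-\tfrac12c\,x_+^2\zeta(x),\qquad G_+=\tfrac12|c'|\big(\theta x_+^2+(1-\theta)x_-^2\big)\zeta(x),$$

$$G_-=\big(\theta x_-+(1-\theta)x_+\big)\big(c-\tfrac12|c'||x|\big)\zeta(x/\lambda),$$

and extend by zero. Then (i) and (ii) hold.

The sum $G_++W_t$ equals $\frac12(1-\theta)|c'|x^2\zeta(x)$, which is smooth. Near $\ell$, the sum $G_-+W_t+W_x$ equals $-\theta(cx+\frac12c'x^2)$, so it is smooth for $0<t<7$. Each of its derivatives is bounded by a constant times $c\lambda^{-m}$ for some $m$, and thus tends to zero uniformly as $t\to0$ or $7$. This proves (iii). $\square$

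Call an open square with sides of slope $\pm1$ a *tile*. By dyadic subdivision, every open set is the union of the closures of countably many disjoint tiles. We begin by tiling $(0,1)\times R$ in this way. For each tile $Q$ we will define functions $f_Q,W_Q,\phi_Q$ vanishing outside $Q$, and an open set $\Omega_Q\subset Q$. The *children* of $Q$ are the tiles of $\Omega_Q$.

Tiles are indexed by finite words of integers, so we may assign them distinct positive integers $k=k(Q)$ in advance. Put $\delta_Q=2^{-k^2-1}$, so that $\sum\delta_Q\le\frac12$.

The construction will ensure that $W_Q$ is smooth and $\phi_Q\neq0$ on $\Omega_Q$, and that $f_Q$ equals a constant $\varepsilon_Q\le\delta_Q$ where $\phi_Q>0$. Suppose it has been carried out for the ancestors $R$ of $Q$. Each $\phi_R$ has a constant nonzero sign on $\bar Q$. Summing over these ancestors, put

$$V_Q=\sum_RW_R,\qquad a_Q=\sum_{R:\ \phi_R>0\text{ on }Q}\varepsilon_R .$$

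Then $V_Q$ is smooth near $\bar Q$, and $0\le a_Q\le\frac12$. We make three choices in order.

*First*, take $\rho\in C_c^\infty(Q)$, $0\le\rho\le1$, equal to $1$ at all points of $Q$ whose distance from $\partial Q$ is at least $\delta_Q/2$. Put $f_Q=\varepsilon_Q\rho$, with $0<\varepsilon_Q\le\delta_Q$ so small that $f_Q$ and $f_Q\partial_xV_Q$ have $C^k$ norm at most $\delta_Q$.

*Second*, put $\tau=\delta_Q/100$ and introduce the coordinates

$$t'=t/\tau,\qquad x'=(x-a_Qt)/(\varepsilon_Q\tau).$$

In these coordinates, translate the configuration of Lemma 3 by the vectors $(8i,4j)$, with $i,j$ integers. Retain the copies for which the translate of $[0,7]\times[-4,4]$ lies in $\{\rho=1\}$. There are finitely many, possibly none. Let $\tilde W,\tilde G_\pm$ be the sums of the retained functions, and $\tilde Z$ the union of the retained copies of $Z$. The retained copies of $\ell$ are the *rails* of $Q$. Note that $[0,7]\times[-\frac14,\frac14]$ meets no copy of $\bar Z$ except its own.

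Let $\Theta_+,\Theta_-\ge0$ be smooth and positive exactly on $\tilde Z$ and on $Q\setminus\operatorname{cl}\tilde Z$, respectively. For $\kappa>0$ set

$$W_Q=\kappa\tau\tilde W,\qquad \phi_Q=\kappa(\tilde G_++\Theta_+-\tilde G_--\Theta_-).$$

Then $\phi_Q$ is positive on $\tilde Z$, negative on $Q\setminus\operatorname{cl}\tilde Z$, and zero elsewhere. Its positive part is $\phi_Q^+=\kappa(\tilde G_++\Theta_+)$. Since $\tau(\partial_t+a_Q\partial_x)=\partial_{t'}$ and $\tau\varepsilon_Q\partial_x=\partial_{x'}$, Lemma 3(iii) shows that

$$A_Q=-(\partial_t+a_Q\partial_x)W_Q-\phi_Q^+,\qquad B_Q=\phi_Q-f_Q\partial_xW_Q \tag{2.1}$$

are smooth.

*Third*, take $\kappa$ so small that $\|A_Q\|_{C^k}$, $\|B_Q\|_{C^k}$ and $\|W_Q\|_{C^{1,1}}$ are at most $\delta_Q$, and

$$|\partial_xW_Q|\le\delta_Q|\phi_R|\quad\text{for every ancestor }R. \tag{2.2}$$

Let $\Omega_Q$ be $\{\phi_Q\ne0\}$ with the closures of the rails removed. This completes the induction.

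We now give each tile a switch, and operate all the switches with one scalar control. Let $\sigma:R\to[0,1]$ be smooth and $1$-periodic, equal to $0$ on $[0,\frac16]$ and to $1$ on $[\frac12,\frac23]$. Put $\sigma_Q(u)=\sigma(4^{k(Q)-1}u)$. If $u=\sum_k2\omega_k4^{-k}$ with $\omega_k\in\{0,1\}$, then $\sigma_Q(u)=\omega_{k(Q)}$. Thus every assignment of zeros and ones to the tiles is realized by some $u\in U=[0,1]$.

Define $h_Q=B_Q-f_Q\partial_xV_Q$, $g=0$, and

$$V=\sum_QW_Q,\qquad f=\sum_Q\sigma_Q(u)f_Q,\qquad h=\sum_Q\big(A_Q+\sigma_Q(u)h_Q\big). \tag{2.3}$$

For $k\ge m$, the terms of $f$ and $h$ numbered $k$ have $C^m$ norm at most $C_m4^{km}2^{-k^2}$. Hence $f,h$ are smooth, with all derivatives bounded. Also $V\in C^{1,1}$ and $V(1,\cdot)=0$.

The switching function of $Q$ is

$$s_Q:=f_QV_x+h_Q=\phi_Q+f_Q\sum_{Q'}\partial_xW_{Q'},$$

where $Q'$ runs over the descendants of $Q$. By (2.2), $|s_Q-\phi_Q|\le\frac12|\phi_Q|$, so $s_Q$ and $\phi_Q$ have the same sign. Interchanging the sums and using (2.1), we get

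$$\sum_Qs_Q^+=\sum_Q\big(\phi_Q^++a_Q\partial_xW_Q\big)=-V_t-\sum_QA_Q .$$

The function $S$ of Lemma 1 is therefore

$$S=\sum_Q\big(s_Q^+-\sigma_Q(u)s_Q\big)\ge0. \tag{2.4}$$

In particular, a trajectory with $S=0$ a.e. satisfies

$$\sum_{Q:\ \phi_Q>0}f_Q\ \le\ \frac{dx}{dt}\ \le\sum_{Q:\ \phi_Q\ge0}f_Q\qquad\text{a.e.}, \tag{2.5}$$

with all functions evaluated at $(t,x(t))$.

LEMMA 4. *Every solution of (2.5) on $[s,1]$ lies on a rail for almost every $t$.*

PROOF. We have $0\le dx/dt\le\frac12$. While the solution is in a tile $Q$, the following hold a.e. in the coordinates of $Q$:

(a) $dx'/dt'\ge0$, and $dx'/dt'\ge1$ in $\tilde Z$;

(b) where $\phi_Q<0$, $dx'/dt'$ is at most a constant times the distance to the rails of $Q$.

For (b), note that the sum of $f_{Q'}$ over the descendants of $Q$ is Lipschitz and vanishes on the rails of $Q$.

Suppose that at some time $t_*$ the solution is in $Q$, at distance at least $\delta_Q$ from $\partial Q$. We claim that it spends time at least $\tau=\delta_Q/100$ on a rail during $[t_*,t_*+15\tau]$.

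This interval contains a whole row $8i\le t'\le8i+7$. After translating by a lattice vector, we may assume that $i=0$ and $-3<x'(3)\le1$. The solution during this row and the rectangle $[0,7]\times[-4,4]$ lie within distance $30\tau$ of $(t_*,x(t_*))$. So the solution stays in $Q$, and the copy at the origin was retained.

Now $\phi_Q<0$ on $(0,3)\times(-\frac14,0)$ and on $(3,7)\times(0,\frac14)$. By (a), (b) and Gronwall's inequality, the solution cannot reach $\ell$ from the left while $0<t'\le3$, and cannot leave $\ell$ while $3\le t'<7$. There are two cases.

If $-3<x'(3)\le0$, the solution moves with speed at least $1$ until it is on $\ell$. It therefore lies on $\ell$ for $6\le t'<7$.

If $0<x'(3)\le1$, then $0\le x'\le1$ throughout $(0,3]$. Were $x'(1)>0$, the solution would be in $Z_1$ for $1\le t'<2$, giving $x'(2)>1$. So $x'(1)=0$, and the solution lies on $\ell$ for $0<t'\le1$. The claim follows.

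Let $E$ be the set of times at which the solution is on no rail. The sides of the tiles have slope $\pm1$. The sides of $\tilde Z$ that do not lie along rails either have $t$ constant or have negative slope in the primed coordinates. The solution therefore meets each of these countably many segments for a null set of times. Hence, for a.e. $t\in E$, the point $(t,x(t))$ belongs to an infinite nested sequence of tiles.

The time spent within distance $\delta_Q$ of $\partial Q$ is at most $C\delta_Q$, with $C$ absolute. By the Borel–Cantelli lemma, for a.e. $t\in E$ the claim applies at $t_*=t$ for infinitely many tiles, and so for arbitrarily small $\tau$. Such a $t$ is not a density point of $E$. Thus $E$ is null. $\square$

It remains to find optimal controls. The left side of (2.5) is lower semicontinuous in $(t,x)$, and the right side is upper semicontinuous. A bounded upper semicontinuous differential inclusion with nonempty compact convex values has a solution from every initial point [1, Chapter 2]. Take such a solution of (2.5).

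When it is on a rail of $Q$, use the control value that switches on exactly the ancestors $R$ with $\phi_R>0$ on $Q$. Then $S=0$ by (2.4). Also $f=a_Q$, which is the slope of the rail and hence equals $dx/dt$ at almost all these times. By Lemma 4 this defines a measurable control that generates the solution. So Lemma 1 applies.

Finally, at a point on a rail of $Q$, the derivative $\partial_x^2W_Q$ does not exist, while every other term of $V$ is smooth near that point. By (1.4), $V_{xx}$ does not exist there. This establishes our first theorem.

THEOREM 5. *There is a problem (1.1)–(1.2) with $n=1$, $U=[0,1]$, $g=0$, and $f,h\in C^\infty$ bounded together with all their derivatives, such that*

(i) *$V\in C^{1,1}$, and every initial point has an optimal control;*

(ii) *for every initial point $(s,y)$ and every optimal trajectory $x^*$ from it, $V_{xx}(t,x^*(t))$ fails to exist for almost every $t\in[s,1]$.* $\square$

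**3. An example with a Hamiltonian of class $C^{1,\alpha}$.** We now construct a continuous optimal velocity $b$, then $V$, and finally the data. The field $b$ is in the spirit of Lavrentieff's equation with nonuniqueness at every point [8]. Everything is $2\pi$-periodic in $x$, and we work on the corresponding cylinder.

Let $\mathcal C$ be the union of the integer translates of the middle-thirds Cantor set. Its complementary intervals are called *gaps*. We will use the following property.

(3.1) The distance between two distinct gaps is at least the length of the shorter one.

Fix a smooth $Y:R\to[0,1]$ with $Y=0$ on $(-\infty,0]$, $Y'>0$ on $(0,1)$, $Y(\eta)=e^{-1/\eta}$ for small $\eta>0$, and $Y(1-\eta)=1-Y(\eta)$. Define $q=\beta=0$ on $\mathcal C$. On a gap $I=(l,r)$ put

$$q(X)=\frac{(X-l)(r-X)}{|I|},\qquad \beta\big(l+|I|Y(\eta)\big)=|I|Y'(\eta)\quad(0<\eta<1).$$

The function $q$ is nonnegative and $1$-Lipschitz. It is differentiable at no point of $\mathcal C$: the derivative would have to be zero, but within distance $3^{-i}$ the function takes the value $3^{-i}/12$. Let $\bar q$ be the mean of $q$, and let $\psi$ be a periodic function with $\psi'=\bar q-q$.

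Since $Y'(Y^{-1}(a))=a\log^2a$ for small $a>0$, we have $\beta\in C^\alpha$ for every $\alpha<1$. Also $0<\beta\le C|I|$ on $I$. Here and below, the $C^\alpha$ norm is the sup norm plus the Hölder seminorm $[\,\cdot\,]_\alpha$.

A *cell* is an open set $D\subset\{|t|<1\}$ with a smooth function $X_D$, $\partial_xX_D>0$, such that $(t,X_D)$ is a global coordinate system on $D$. Put $b_D=-\partial_tX_D/\partial_xX_D$. A *$D$-curve* is a $C^1$ curve in $D$, defined on a time interval, with $dx/dt\ge b_D$. Our cells will have the following property.

(3.2) For each $\varepsilon>0$ there is a compact $K\subset D$ outside of which every $D$-curve spends time at most $\varepsilon$.

The first cell is the whole cylinder $D_0=\{|t|<1\}$, with $X_{D_0}=x/2\pi$ modulo $1$. It satisfies (3.2). As before, assign distinct integers $k=k(D)\ge2$ to the cells in advance. We subdivide a cell $D$ as follows.

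Take $K$ from (3.2) with $\varepsilon=1/k$. Choose nonnegative $\chi_1,\chi_2,\ldots\in C_c^\infty(D)$ whose supports are locally finite in $D$ and whose positivity sets cover $D$, with $\chi_1\ge1$ on $K$. For a positive integer $N$, put

$$\lambda=\sum_jc_j\chi_j,\qquad X=NX_D,\qquad v_D=\lambda\,\beta(X)/\partial_xX,$$

with $v_D=0$ outside $D$. The $C^\alpha$ norm of $\chi_j\beta(X)/\partial_xX$ is at most $C_j\|\beta\|_{C^\alpha}N^{\alpha-1}$, where $C_j$ depends on neither $N$ nor $\alpha$.

Take $c_1=k$. Take the other $c_j>0$ so small that $\sum c_jC_j<\infty$ and that $\lambda$, extended by zero, is a smooth bounded function of the coordinates $(t,X_D)$. Then $v_D\in C^\alpha$ for all $\alpha<1$, and we can choose $N$ so that

$$\|v_D\|_{C^{1-1/k}}\le2^{-k}d_D. \tag{3.3}$$

Here $d_{D_0}=1$, and otherwise $d_D$ is the least length of the gaps used in passing from $D_0$ to $D$.

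The children of $D$ are the nonempty sets $D_I=\{z\in D:X\in I\}$, where $I$ is a gap. (For $D_0$, gaps are taken modulo $N$.) The rest of $D$ is

$$F_D=\{z\in D:X\in\mathcal C\}.$$

On $D_I$, write $X=l+|I|Y(\eta)$. The equation $dx/dt=b_D+v_D$ becomes $d\eta/dt=\lambda$. Through this substitution, $\lambda$ is a smooth bounded function on the whole $(t,\eta)$-plane. Let $X_{D_I}$ be the value at time $-1$ of the solution through $(t,\eta)$. Then $D_I$ is a cell, and $b_{D_I}=b_D+v_D$.

Every $D_I$-curve is a $D$-curve along which $0<\eta<1$ and $d\eta/dt\ge\lambda>0$. It spends time at most $1/k$ in $K$ and at most $1/k$ outside $K$. Hence:

(3.4) Every $D_I$-curve has duration at most $2/k(D)$.

Similarly, for any compact $K'\subset D$, the time it spends in $K'$ with $\eta\notin[a,1-a]$ is at most $2a/\min_{K'}\lambda$. Taking $K'$ large and then $a$ small proves (3.2) for $D_I$. This completes the induction.

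Put $b=\sum_Dv_D$ and $F=\bigcup_DF_D$. The sets $F_D$ are disjoint. By (3.3), $b\in C^\alpha$ for every $\alpha<1$. On $D$, the difference $m=b-b_D$ is the sum of $v_D$ and the fields of all descendants of $D$. Therefore (3.3) also gives

$$m=0\ \text{ on }F_D,\qquad 0\le m\le C|I|\ \text{ on }D_I, \tag{3.5}$$

where $C$ is independent of $I$ on each compact subset of $D$.

LEMMA 6. *A solution of $dx/dt=b(t,x)$ on $[s,1)$, $s\ge0$, has at most one point outside $F$.*

PROOF. While the solution is in a cell $D$, it is a $D$-curve, and $dX/dt=m\,\partial_xX\ge0$. Suppose $X$ reaches the right endpoint $r$ of a gap $I$. If $r<X<r+|I|$ and $X$ lies in a gap $I'$, then $|I'|\le X-r$ by (3.1). So (3.5) gives $dX/dt\le C(X-r)$ locally. By Gronwall's inequality, $X$ remains equal to $r$ until the solution leaves $D$.

Now let $(t_*,x(t_*))\notin F$. This point belongs to an infinite chain of cells $D_0\supset D_1\supset\cdots$. Let $t_i$ be the first exit time from $D_i$ after $t_*$, with $t_0=1$. The $t_i$ are nonincreasing, and $t_i\to t_*$ by (3.4).

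If $t_{i+1}<t_i$, then at time $t_{i+1}$ the solution reaches the right endpoint of the gap defining $D_{i+1}$. It therefore lies in $F_{D_i}$ during $[t_{i+1},t_i)$. These intervals cover $(t_*,1)$, so no later point lies outside $F$. $\square$

We next build a function whose second derivative is missing exactly on $F$. The following one-sided estimate will let us realize it with data that are analytic in $(t,x)$.

LEMMA 7. *Let $\chi$ be one of the functions $\chi_j$ of a cell $D$, and let $W=\chi\psi(X)$, extended by zero. There are a constant $L$ and an $R^2$-valued function $\xi$, periodic in $x$, such that $|\xi|\le L$, $[\xi]_\alpha\le L(1+[b]_\alpha)$ for all $0<\alpha<1$, and, for all $z,z_0\in R^2$,*

$$W_t(z)+b(z_0)W_x(z)\le W_t(z_0)+b(z_0)W_x(z_0)+\xi(z_0)\cdot(z-z_0)+L|z-z_0|^2. \tag{3.6}$$

PROOF. Put

$$\gamma=\chi\,\partial_xX\ge0,\qquad \Phi=(\chi_t+b_D\chi_x)\psi(X),\qquad\Psi=\chi_x\psi(X)+\bar q\gamma .$$

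Then $\gamma$ is smooth, $\Phi,\Psi\in C^{1,1}$, and for $z_0\in D$ we have on $D$

$$W_t+b(z_0)W_x=\Phi+\big(b_D(z_0)-b_D\big)W_x+m(z_0)\Psi-m(z_0)\gamma\,q(X). \tag{3.7}$$

Define

$$\xi=\nabla\Phi-W_x\nabla b_D+m\nabla\Psi-m\,q(X)\nabla\gamma-\gamma\,m\,q'(X)\nabla X,$$

where $m\,q'(X)$ is read as zero on $F_D$. This function is bounded and vanishes outside the support of $\chi$.

For pairs $z,z_0$ at least a fixed distance apart, both estimates follow from boundedness. They are trivial if both points are outside the support. We may therefore assume that the segment from $z_0$ to $z$ has length at most $1$ and lies in a fixed compact subset of $D$.

Since $W_x$ is Lipschitz and $b_D$ is smooth, the first three terms on the right of (3.7) equal their linearizations at $z_0$ up to $O(|z-z_0|^2)$. The last term vanishes if $z_0\in F_D$. If $z_0\in D_I$, $I=(l,r)$, then

$$-m(z_0)\gamma\,q(X)\le\frac{m(z_0)}{|I|}\,\gamma\,(X-l)(X-r).$$

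Indeed, equality holds for $X\in I$, while for other $X$ the left side is nonpositive and the right side is nonnegative. By (3.5), the right side has second derivatives bounded independently of $I$ and $z_0$. This proves (3.6).

For the Hölder estimate, only the factor $m\,q'(X)$ needs attention. Recall that $|q'|\le1$. If the segment lies in a single $D_I$, then $|q''|=2/|I|$ and (3.5) show that the increment of $m\,q'(X)$ is at most $|m(z)-m(z_0)|+C|z-z_0|$. Otherwise $m$ vanishes somewhere on the segment, and the increment is at most

$$m(z)+m(z_0)\le C(1+[b]_\alpha)|z-z_0|^\alpha .$$

The constants do not depend on $\alpha$. $\square$

List all the functions of Lemma 7, for all cells, as $W_1,W_2,\ldots$, with constants $L_i$. Choose $\kappa_i>0$ with $\sum\kappa_i(L_i+\|W_i\|_{C^{1,1}})\le1/20$, and set

$$V=\sum\kappa_iW_i .$$

Then $V\in C^{1,1}$ and $V(1,\cdot)=0$. Moreover, $V$ satisfies (3.6) with $L=1/20$ and a function $\xi=(\xi_1,\xi_2)$, $|\xi|\le1/20$, which belongs to $C^\alpha$ for all $\alpha<1$.

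Near a point of $F_D$, the terms belonging to $D$ add up to $\psi(X)$ times a smooth positive function. This sum has no second $x$-derivative at the point, and each remaining term is smooth near it. Near a point outside $F$, each term is smooth. By (1.4),

$$V_{xx}(z)\text{ exists if and only if }z\notin F. \tag{3.8}$$

It remains to define the data. Let $\Delta(z,z_0)=(t-t_0)^2+1-\cos(x-x_0)$. For $|x-x_0|\le\pi$ we have $|z-z_0|^2\le5\Delta$ and $|x-x_0-\sin(x-x_0)|\le5\Delta$. So (3.6) and periodicity give

$$V_t(z)+b(z_0)V_x(z)\le V_t(z_0)+b(z_0)V_x(z_0)+\xi_1(z_0)(t-t_0)+\xi_2(z_0)\sin(x-x_0)+\tfrac12\Delta .$$

For $u\in R^4$ and $z$ in the compact cylinder $\Sigma=\{0\le t\le1\}$, put

$$J(z,u)=V_t(z)+u_1V_x(z)+u_2t+u_3\cos x+u_4\sin x-t^2,$$

$$\bar u(z)=\big(b,\ \ 2t-\xi_1,\ \ \cos x+\xi_2\sin x,\ \ \sin x-\xi_2\cos x\big).$$

Subtracting $\Delta$ from both sides of the last inequality and expanding, we obtain

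$$J(z,\bar u(z_0))\le J(z_0,\bar u(z_0))-\tfrac12\Delta(z,z_0). \tag{3.9}$$

Since $\bar u\in C^\alpha$ for all $\alpha<1$, we have $|\bar u(z_0)-\bar u(z)|^\nu\le C_\nu\Delta$ for every $\nu>2$. Hence there are summable $e_j>0$ such that $\vartheta(v)=\sum_{j\ge1} e_j|v|^{2+1/j}$ satisfies $\vartheta(\bar u(z_0)-\bar u(z))\le\frac12\Delta(z,z_0)$. Define

$$\Lambda(u)=\max_{z\in\Sigma}\{J(z,u)+\vartheta(u-\bar u(z))\}.$$

This is a dual form of the convex extension formula of Azagra, Le Gruyer and Mudarra [2]. By (3.9),

$$\Lambda(u)-J(z,u)\ge\vartheta(u-\bar u(z)),\qquad \Lambda(\bar u(z))=J(z,\bar u(z)). \tag{3.10}$$

Let $U$ be a closed ball containing $\bar u(\Sigma)$ in its interior. The function $J$ is affine in $u$, and

$$\Big|\frac{v+v'}2\Big|^\nu+\Big|\frac{v-v'}2\Big|^\nu\le\frac{|v|^\nu+|v'|^\nu}2\qquad(\nu\ge2).$$

Consequently $\Lambda$ is convex, and for every $\nu>2$ there is $c_\nu>0$ such that

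$$\Lambda(u)+\Lambda(u')-2\Lambda\Big(\frac{u+u'}2\Big)\ge c_\nu|u-u'|^\nu\qquad(u,u'\in U). \tag{3.11}$$

Our control problem is

$$f=u_1,\qquad h=u_2t+u_3\cos x+u_4\sin x-t^2-\Lambda(u),\qquad g=0. \tag{3.12}$$

Here $S=\Lambda-J$. By (3.10), $S\ge0$, with equality only for $u=\bar u(z)$. Peano's theorem gives a solution of $dx/dt=b$ from every initial point, and the control $\bar u(t,x(t))$ generates it. By Lemma 1, $V$ is the value function, and the optimal trajectories are exactly the solutions of $dx/dt=b$.

The Hamiltonian is $H=\Lambda^*(p,t,\cos x,\sin x)-t^2$, where $\Lambda^*(\mu)=\max_{u\in U}\{\mu\cdot u-\Lambda(u)\}$. Let $u,u'$ be maximizers for $\mu,\mu'$. Comparing each with their midpoint and using (3.11), we find

$$2c_\nu|u-u'|^\nu\le(\mu-\mu')\cdot(u-u').$$

Thus the maximizer is unique, and $\nabla\Lambda^*$, which equals it, is Hölder continuous with exponent $1/(\nu-1)$ for every $\nu>2$. Together with Lemma 6 and (3.8), this gives our second theorem.

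THEOREM 8. *There are a closed ball $U\subset R^4$ and a continuous convex function $\Lambda$, satisfying (3.11) for every $\nu>2$, such that the problem (3.12) with $n=1$ has the following properties.*

(i) *$H\in C^{1,\alpha}$ for every $\alpha<1$, $V\in C^{1,1}$, and every initial point has an optimal control.*

(ii) *On each optimal trajectory $x^*$, the derivative $V_{xx}(t,x^*(t))$ exists for at most one $t<1$.*

*In particular, for every $s<1$ and almost every $y$, the derivative $V_{xx}(s,y)$ exists, but $V_{xx}(t,x^*(t))$ exists for no $t\in(s,1)$ on any optimal trajectory from $(s,y)$.* $\square$

REMARK. Problem (3.12) satisfies every hypothesis of Proposition 2 except that the gradient of $H$ is only Hölder continuous. Theorem 8 therefore becomes false if $\alpha=1$ is required in (i), or $\nu=2$ in (3.11). We do not know whether the smoothness in $u$ of Theorem 5 and the regularity of $H$ in Theorem 8 can be had in a single example.

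REMARK. In both examples the function $w(t,\cdot)$ of [3] is smooth, and $V_x=w_x=p$ at every point of the optimal trajectory. So $V_x(t,x^*(t))$ does solve the adjoint equation, although the middle member of (1.3) is undefined for almost every $t$. At those times the quotient

$$\frac{V(t,x)-w(t,x)}{(x-x^*(t))^2}$$

is bounded but has no limit as $x\to x^*(t)$. The first order contact between $V$ and $w$ used by Barron and Jensen thus cannot be extended to a second order expansion along any optimal arc.
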